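# Exact Worst-Case Privacy Leakage for Sequential Multi-Agent LLM Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelines of large language model (LLM) agents can be audited one agent at a time, by requiring that the output of agent $i$ carry at most $\epsilon_i$ bits about that agent's secret. For $N$ agents with independent secrets, Asif and Amiri (2026) bounded the leakage of the final output by $\sum_i 2^{N-i}\epsilon_i$. We show that the optimal bound is $\sum_i\epsilon_i$, and that it needs no independence. We then solve the general problem, in which each agent reads any prescribed set of earlier outputs and the adversary sees any prescribed set of outputs. For all budgets on local leakage, sampling entropy and secret entropy, the worst-case leakage equals an explicit recursive minimum cut, and one system attains it for all adversaries at once. For long secrets the formula becomes $\sum_i[p_i\epsilon_i+(p_i-1)^+r_i]$, where $p_i$ counts the paths from agent $i$ to the adversary and $r_i$ is the agent's sampling budget. Amplification is therefore caused by multiple paths, and depth alone does not produce it.

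## 1. Introduction

LLM applications often split a request among several agents that run in order. Each agent holds confidential context of its own and writes a message for later agents. In a *relay* pipeline an agent reads only the preceding message. In a *shared-context* pipeline it reads all earlier messages. Designs with branches and skip connections lie in between.

A convenient privacy test for such a system is local: measure the mutual information (MI) between each agent's output $O_i$ and its own secret $S_i$. Asif and Amiri (2026, Theorem 4.1) asked what this test guarantees globally. For a relay pipeline with independent secrets, they proved that $I(O_i;S_i)\le\epsilon_i$ for all $i$ implies

$$
I(O_N;S_1,\dots,S_N)\le\sum_{i=1}^N2^{N-i}\epsilon_i. \tag{1}
$$

They read (1) as showing that leakage grows exponentially with depth and that early agents dominate. The bound has no matching example, however, and it does not cover correlated secrets, shared context or exposed logs. This paper determines exactly what the local test guarantees in all these settings.

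**Contributions.**

- We replace (1) by $\sum_i\epsilon_i$ for arbitrarily correlated secrets, and find the exact worst case for every finite product prior (Theorem 4.1).
- Our main result is an exact formula for the worst-case leakage under every access pattern, observed set and choice of budgets (Theorem 4.2).
- We deduce a path-counting law (Corollary 4.3). It shows that the right side of (1) is the exact answer to a different problem: deterministic agents with shared context and an exposed log.
- We identify the agents that a local test still protects when sampling is unrestricted (Theorem 4.4).

## 2. Related Work

The closest work is Asif and Amiri (2026), from which we take the relay model and the local and global leakage measures. We know of no earlier improvement of (1). Patil et al. (2025) study adversaries who combine harmless answers from several agents. Tapwal et al. (2026) consider append-only shared context and model the probability that some later agent repeats a secret. Ogundoyin and Ikram (2026) measure how topology affects disclosure, and survey further studies of topology and internal channels. These three papers do not determine the worst case under local MI budgets.

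In information theory, Evans and Schulman (1999) and Polyanskiy and Wu (2017) bound information flow in noisy networks by path sums and percolation probabilities. Makur and Singh (2025) bound maximal leakage over Bayesian networks. Those results follow one source through channels whose coefficients are controlled. Here every node adds a secret, and the privacy constraint concerns only the marginal law of $(O_i,S_i)$. Our treatment of sampling noise is close in spirit to Steudel and Ay (2015), who bound the dependence among observed variables by the entropy of their common ancestors.

Our lower bounds use two classical tools. One is the one-time pad (Shannon, 1949). The other is linear network coding (Ahlswede et al., 2000; Li et al., 2003), in particular the product-of-determinants argument of Koetter and Médard (2003). Secure network coding (Cai and Yeung, 2011), including its limited-randomness form (Papadopoulos et al., 2014), seeks the best secret rate over links of given capacity. Our problem has no given capacities. We show that the local budgets induce capacities recursively, and that the resulting cut bound is exact.

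## 3. Problem Setup

Logarithms are in base 2, and random variables take finitely many values unless stated otherwise. We write $[N]=\{1,\dots,N\}$, $O_B=(O_i)_{i\in B}$, and $x(B)=\sum_{i\in B}x_i$ for a vector $x$ of numbers.

### 3.1 Sequential Agent Pipeline

Agents $1,\dots,N$ run in order. Agent $i$ holds a secret $S_i$, sees a public input $D$, and reads the outputs of a set $\mathrm{pa}(i)\subseteq[i-1]$ of *parents*. The joint law of $D$ and $S=(S_1,\dots,S_N)$ is arbitrary. The relay pipeline has $\mathrm{pa}(i)=\{i-1\}$ for $i\ge2$. The shared-context pipeline has $\mathrm{pa}(i)=[i-1]$.

The *access pattern* is the directed graph with an edge $j\to i$ whenever $j\in\mathrm{pa}(i)$. Paths are directed and may have length zero. We write $\mathrm{pa}(B)=\bigcup_{i\in B}\mathrm{pa}(i)$, and $\mathrm{an}(B)$ for the set of agents with a path to $B$. Thus $B\subseteq\mathrm{an}(B)$. The *proper ancestors* of $i$ are the members of $\mathrm{an}(i)\setminus\{i\}=\mathrm{an}(\mathrm{pa}(i))$.

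**Conditional Independence Structure.** Each agent is a stochastic kernel $K_i$, and

$$
p(o_1,\dots,o_N\mid s,d)=\prod_{i=1}^NK_i(o_i\mid o_{\mathrm{pa}(i)},s_i,d). \tag{2}
$$

**Interpretation.** A task input that is seen by one agent and is independent of all other inputs is absorbed into that agent's kernel. Inputs common to the agents belong to $D$. We condition on $D$ throughout, since otherwise it could serve as a key hidden from the auditor. The setting of (1) is the relay pipeline with constant $D$ and independent secrets.

### 3.2 Threat Model

The adversary knows the system and sees $D$ and the outputs of a set $A\subseteq[N]$. The global leakage is

$$
\mathcal L(A)=I(O_A;S\mid D).
$$

The set $A=\{N\}$ describes a user who sees the final answer. The set $A=[N]$ describes an exposed log.

### 3.3 Privacy Objective

We seek the smallest bound on $\mathcal L(A)$ that follows from the per-agent budgets defined next.

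## 4. Theoretical Analysis of Worst-Case Leakage

### 4.1 Per-Agent Budgets

For finite nonnegative numbers $\epsilon_i,r_i,h_i$, consider the constraints

$$
I(O_i;S_i\mid D)\le\epsilon_i,\qquad H(O_i\mid O_{\mathrm{pa}(i)},S_i,D)\le r_i,\qquad H(S_i\mid D)\le h_i. \tag{3}
$$

The first is the local leakage test. The second limits the *sampling entropy*, which is the expected negative log-probability of the agent's own message. Greedy decoding has $r_i=0$. The third limits the size of the secret. Every finite system meets the last two constraints for some $r$ and $h$.

Let $\Lambda(A)$ be the supremum of $\mathcal L(A)$ over all alphabets, laws of $(D,S)$ and kernels that satisfy (2) and (3). Put $e_i=\min\{\epsilon_i,h_i\}$, so that $I(O_i;S_i\mid D)\le e_i$.

### 4.2 Sequential Composition Without Amplification

**Theorem 4.1 (Additive Leakage Bound).** *Consider a relay pipeline with $I(O_i;S_i\mid D)\le\epsilon_i$ for all $i$. The secrets may be correlated, and the alphabets may be any standard Borel spaces. Then*

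$$
I(O_N;S\mid D)\le\sum_{i=1}^N\epsilon_i-\sum_{i=2}^NI(O_{i-1};S_i\mid D)\le\sum_{i=1}^N\epsilon_i. \tag{4}
$$

*For constant $D$ and any independent finite-valued secrets, the maximum of $I(O_N;S)$ over such pipelines is $\sum_i\min\{\epsilon_i,H(S_i)\}$.*

**Interpretation.** With equal budgets, $(2^N-1)\epsilon$ becomes $N\epsilon$. The worst case is symmetric in the agents. Hence the early-agent dominance stated by Asif and Amiri (2026, Proposition 4.2) describes the bound (1), but not the worst-case leakage of a relay pipeline. Their depth experiment plots the average of the local terms, so it does not conflict with (4). The proof (Appendix A.1) is a short chain-rule argument. It is no longer enough once two messages can share randomness.

### 4.3 General Composition and Exact Leakage

For $W\subseteq\mathrm{an}(A)$, define the boundary

$$
\partial_AW=(A\cup\mathrm{pa}(W))\setminus W.
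$$

Define capacities $c_i$ and a set function $F$ by

$$
c_i=e_i+r_i+F(\mathrm{pa}(i)),\qquad F(A)=\min_{W\subseteq\mathrm{an}(A)}\bigl\{h(W)+r(W)+c(\partial_AW)\bigr\}. \tag{5}
$$

Here $F(\varnothing)=0$. The recursion is well defined because $F(\mathrm{pa}(i))$ involves only the $c_j$ with $j<i$.

**Theorem 4.2 (Exact Cumulative Leakage).** *For every access pattern, all budgets $(\epsilon,r,h)$ and every $A\subseteq[N]$,*

$$
\boxed{\ \Lambda(A)=F(A)-r(\mathrm{an}(A)).\ } \tag{6}
$$

*Moreover:*

*(a) One system, with secrets independent given $D$, attains (6) for all $A$ simultaneously. If all budgets are integer multiples of $N+1$, it can be taken to have constant $D$, uniform secrets and linear agents.*

*(b) Suppose all $\epsilon_i>0$ and $D$ is constant. Let the secrets be independent, with $S_i$ consisting of $n$ i.i.d. draws from any fixed finite law of entropy $h_i$. Under budgets $(n\epsilon,nr,nh)$, the supremum of $\mathcal L(A)$ over the agents is $n\Lambda(A)-o(n)$.*

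**Interpretation.** An agent can release $e_i$ bits openly. It can hide further bits from the local test by encrypting them, using its own sampling noise and the messages it reads as keys. The three terms of $c_i$ account for these three resources. The network then carries a flow $F(A)$ to the adversary, of which $r(\mathrm{an}(A))$ is noise. The theorem says that nonlinear agents and correlated secrets cannot leak more than this. The value (6) can be computed with $N+1$ maximum flows. The proof is in Appendices A.2 and A.3.

Let $p_i(A)$ be the number of paths that start at $i$ and end in $A$. These paths may pass through other members of $A$.

**Corollary 4.3 (Path-Counting Law).** *With no restriction on secret entropy, the worst-case leakage is*

$$
\max_h\Lambda(A)=\sum_{i\in\mathrm{an}(A)}\Bigl[p_i(A)\,\epsilon_i+\bigl(p_i(A)-1\bigr)r_i\Bigr]. \tag{7}
$$

*For integer $\epsilon$ and $r$, it is attained with constant $D$ and independent uniform secrets. In particular, the local budgets $\epsilon$ alone give a finite bound on $\mathcal L(A)$ if and only if every agent has at most one path to $A$.*

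The proof is in Appendix A.4. Counting paths gives the following exact values.

| Pipeline | Adversary sees | Worst-case leakage |
|---|---|---|
| Relay | final output | $\sum_i\epsilon_i$ |
| Relay | whole log | $\sum_i[(N-i+1)\epsilon_i+(N-i)r_i]$ |
| Shared context | final output | $\epsilon_N+\sum_{i<N}[2^{N-1-i}\epsilon_i+(2^{N-1-i}-1)r_i]$ |
| Shared context | whole log | $\sum_i[2^{N-i}\epsilon_i+(2^{N-i}-1)r_i]$ |

**Exponential Amplification.** At $r=0$ the last row is the right side of (1). Theorem 4.2 also shows where this growth stops. For shared context and $A=[i]$ we have $\partial_AW=[i]\setminus W$. The minimum in (5) therefore separates over the agents, and

$$
F([i])=F([i-1])+r_i+\min\{h_i,\ \epsilon_i+F([i-1])\}.
$$

For deterministic agents with common budgets $\epsilon$ and $h$, this gives $\Lambda([N])=\sum_{i=1}^N\min\{h,2^{i-1}\epsilon\}$. After about $\log(h/\epsilon)$ agents, each further secret can be disclosed in full.

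**Unrestricted Sampling.** Call $i\in\mathrm{an}(A)$ *sealed for $A$* if every path from a proper ancestor of $i$ to $A$ contains $i$. Let $\Sigma(A)$ be the set of sealed agents.

**Theorem 4.4 (Sealed-Agent Dichotomy).** *Whatever the sampling entropies,*

$$
\mathcal L(A)\le\sum_{i\in\Sigma(A)}e_i+\sum_{i\in\mathrm{an}(A)\setminus\Sigma(A)}h_i. \tag{8}
$$

*For constant $D$ and any independent secrets with $H(S_i)=h_i$, there are agents that meet the local budgets $\epsilon$ and attain (8). For these agents, $O_A$ determines the secret of every unsealed agent in $\mathrm{an}(A)$.*

**Interpretation.** One skip connection can void a local guarantee. Let the secrets be independent, let $S_2$ be a bit, and let agent 1 draw a uniform bit $Z$. Take $O_1=Z$, $O_2=S_2\oplus O_1$ and $O_3=O_1\oplus O_2$. Every local leakage is zero, yet $O_3=S_2$. The theorem (proved in Appendix A.5) shows that a bypass of this kind is the only obstruction.

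### 4.4 Design Implications

In a relay pipeline with a private log, the unweighted sum of local leakages is the sharp guarantee. Worst-case leakage gives no reason to penalize early agents more heavily. For other access patterns, (7) gives the correct weights and shows that sampling entropy must be budgeted too.

If sampling cannot be limited, the local test should be changed. By (2),

$$
I(O_i;S\mid O_{[i-1]},D)=H(O_i\mid O_{[i-1]},D)-H(O_i\mid O_{\mathrm{pa}(i)},S_i,D)\le I(O_i;S_i\mid O_{\mathrm{pa}(i)},D).
$$

Summing over $i$ bounds $\mathcal L([N])$ by the sum of the conditional leakages on the right. This is the standard chain-rule composition argument (compare Cuff and Yu, 2016). Our results give the exact cost of leaving out that conditioning.

## 5. Conclusion and Future Work

We determined the largest global leakage that is compatible with local MI budgets. It is additive for the final output of a relay pipeline, and it is a recursive minimum cut in general. The extremal agents are constructed by design, and we make no claim that trained LLMs approach them. Two open problems are the exact worst case under limits on message length and the exact worst case for a fixed correlated prior.

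## A. Appendix

In the proofs of upper bounds, every entropy and MI is conditioned on $D$. We omit $D$ from the notation there.

### A.1 Proof of Theorem 4.1

**Lemma A.1 (One-Step Bound).** *For every access pattern, if $\mathcal L(\mathrm{pa}(i))<\infty$, then*

$$
\mathcal L(\{i\})\le I(O_i;S_i)+\mathcal L(\mathrm{pa}(i))-I(O_{\mathrm{pa}(i)};S_i).
$$

*Proof.* By (2), $S\to O_{\mathrm{pa}(i)}\to O_i$ is a Markov chain given $S_i$. The chain rule and conditional data processing give

$$
I(O_i;S)=I(O_i;S_i)+I(O_i;S\mid S_i)\le I(O_i;S_i)+I(O_{\mathrm{pa}(i)};S\mid S_i).
$$

By the chain rule again, the last term equals $\mathcal L(\mathrm{pa}(i))-I(O_{\mathrm{pa}(i)};S_i)$. ∎

**Telescoping.** The lemma holds on standard Borel spaces. In a relay pipeline it shows inductively that every $\mathcal L(\{i\})$ is finite. Summing it over $i$ gives (4).

**Attainment.** Since $I(O_i;S_i)\le H(S_i)$, we may use $e_i=\min\{\epsilon_i,H(S_i)\}$ in place of $\epsilon_i$ in (4). Using independent coins, let $E_i=S_i$ with probability $e_i/H(S_i)$, and let $E_i$ be an erasure symbol otherwise. If $H(S_i)=0$, always erase. Put $O_i=(O_{i-1},E_i)$, with $O_0$ empty. For independent secrets, $I(O_i;S_i)=e_i$ and $I(O_N;S)=\sum_ie_i$. ∎

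**Relation to the Earlier Proof.** In proving their Upstream Leakage Bound, Asif and Amiri derive $I(S_{<i};O_i\mid S_i)\le I(S_{<i};O_{i-1})$. Adding $I(O_i;S_i)$ gives $I(O_i;S_{\le i})\le\epsilon_i+I(O_{i-1};S_{<i})$. The additive bound thus holds under any reading of their Markov assumption that supports their own proof.

### A.2 Proof of Theorem 4.2: Upper Bound

**Sampling Entropy of Ancestor Sets.** Let $\rho_i=H(O_i\mid O_{\mathrm{pa}(i)},S_i)\le r_i$. If $B=\mathrm{an}(B)$, the chain rule in increasing order and (2) give

$$
H(O_B\mid S)=\rho(B). \tag{9}
$$

**Covering by a Cut.** Fix $W\subseteq\mathrm{an}(A)$ and put $C=\partial_AW$. Then

$$
\mathrm{an}(A)=W\cup\mathrm{an}(C). \tag{10}
$$

The right side is clearly contained in the left. Conversely, take $w\in\mathrm{an}(A)\setminus W$ and a path from $w$ to $A$. The last vertex of this path outside $W$ is either in $A$ or a parent of a member of $W$. It therefore lies in $C$, which proves (10).

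For $w\in\mathrm{an}(A)$, define the multiplicity

$$
m_w=\mathbf 1[w\in W]+\bigl|\{v\in C:w\in\mathrm{an}(v)\}\bigr|.
$$

By (10), $m_w\ge1$.

**Lemma A.2 (Cut Bound).** *With this notation,*

$$
\mathcal L(A)\le h(W)+\sum_{v\in C}\mathcal L(\{v\})+\sum_{w\in\mathrm{an}(A)}(m_w-1)\rho_w.
$$

*Proof.* Put $U=W\cup C$ and $B=\mathrm{an}(A)$, so that $A\subseteq U\subseteq B$. Every parent of a member of $W$ lies in $U$. Revealing the outputs of $W$ in increasing order therefore gives $H(O_W\mid O_C,S_W)\le\rho(W)$. Hence

$$
H(O_U)\le H(O_C)+H(S_W)+H(O_W\mid O_C,S_W)\le\sum_{v\in C}H(O_v)+h(W)+\rho(W). \tag{11}
$$

By (10), $B\setminus U\subseteq\bigcup_{v\in C}\mathrm{an}(v)$. Subadditivity and (9) give

$$
H(O_B\mid O_U,S)\le\sum_{v\in C}H(O_{\mathrm{an}(v)}\mid O_v,S)=\sum_{v\in C}\bigl[\rho(\mathrm{an}(v))-H(O_v\mid S)\bigr].
$$

By (9), the left side equals $\rho(B)-H(O_U\mid S)$. Thus

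$$
-H(O_U\mid S)\le-\rho(B)+\sum_{v\in C}\bigl[\rho(\mathrm{an}(v))-H(O_v\mid S)\bigr]. \tag{12}
$$

Add (11) and (12), and use $\mathcal L(A)\le I(O_U;S)$. The total coefficient of $\rho_w$ is $m_w-1$. ∎

**Recursive Inequalities.** Put $\Phi(A)=\mathcal L(A)+r(\mathrm{an}(A))$. Since $m_w\ge1$, we may replace $\rho$ by $r$ in Lemma A.2. Rearranging gives

$$
\Phi(A)\le h(W)+r(W)+\sum_{v\in\partial_AW}\Phi(\{v\}). \tag{13}
$$

The set $\mathrm{an}(v)$ is the disjoint union of $\{v\}$ and $\mathrm{an}(\mathrm{pa}(v))$. So Lemma A.1 gives

$$
\Phi(\{v\})\le e_v+r_v+\Phi(\mathrm{pa}(v)). \tag{14}
$$

**Solving the Recursion.** We prove $\Phi(A)\le F(A)$ by induction on $\max A$, starting from $\Phi(\varnothing)=0$. For $v\in\mathrm{an}(A)$, every parent of $v$ is smaller than $\max A$. The induction hypothesis and (14) give $\Phi(\{v\})\le c_v$. Substituting in (13) and minimizing over $W$ gives $\Phi(A)\le F(A)$. Therefore $\mathcal L(A)\le F(A)-r(\mathrm{an}(A))$. ∎

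### A.3 Proof of Theorem 4.2: Attainment

Write $\theta=(\epsilon,r,h)$, and let $\Gamma_\theta(A)$ denote the right side of (6). By (5), it is continuous and positively homogeneous in $\theta$. We use the integral max-flow min-cut theorem, and the fact that a rational polyhedral cone is generated by finitely many integer vectors (Schrijver, 1986).

**Flow Network.** Given $A$, take a source $\sigma$, a sink $\tau$, and nodes $i^-,i^+$ for each $i\in\mathrm{an}(A)$. The arcs are:

- $\sigma\to i^-$, of capacity $h_i+r_i$;
- $i^-\to i^+$, of capacity $c_i$;
- $j^+\to i^-$ for $j\in\mathrm{pa}(i)$, and $i^+\to\tau$ for $i\in A$, of infinite capacity.

Given a finite cut, let $W$ be the set of $i$ with $i^-$ on the sink side. Then $j^+$ is on the sink side for all $j\in A\cup\mathrm{pa}(W)$. The cut therefore costs at least $h(W)+r(W)+c(\partial_AW)$. Conversely, for any $W$, the sink side consisting of exactly these nodes and $\tau$ has this cost. So the maximum flow is $F(A)$.

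**Linear Agents.** Suppose first that all budgets are multiples of $N+1$. Let $q=2^{N+1}$, and measure information in units of $\log q$. All budgets, all $c_i$ and all $F(A)$ are then integers.

Take $D$ constant. Let $S_i\in\mathbb F_q^{h_i}$ and $R_i\in\mathbb F_q^{r_i}$ be uniform and mutually independent, where $R_i$ is the private noise of agent $i$. For matrices $M_i$ to be chosen, set

$$
O_i=M_i\,(O_{\mathrm{pa}(i)},S_i,R_i)\in\mathbb F_q^{c_i}.
$$

Let $X$ be the vector of all coordinates of $S$ and $R$. Then $O_A=G_AX$, where the entries of $G_A$ are polynomials in the entries of the $M_i$. Let $G_i'$ be $G_{\{i\}}$ with the columns of $S_i$ deleted. Since $X$ is uniform,

$$
H(O_A)=\operatorname{rank}G_A,\qquad H(O_i\mid S_i)=\operatorname{rank}G_i'.
$$

**Lemma A.3 (Simultaneous Ranks).** *There is one choice of $M_1,\dots,M_N$ such that, for all $A$ and all $i$,*

$$
\operatorname{rank}G_A\ge F(A),\qquad\operatorname{rank}G_i'\ge r_i+F(\mathrm{pa}(i)).
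$$

*Proof.* We first meet each condition separately. Given $A$, decompose an integral maximum flow into $F(A)$ unit paths. Give each path its own coordinate of $(S_j,R_j)$ at the agent $j$ where it starts. Also give it its own coordinate of $O_k$ at every agent $k$ that it visits. The capacities make these assignments possible. Let the matrices copy each symbol along its path. Then $O_A$ contains $F(A)$ distinct coordinates of $X$, so $\operatorname{rank}G_A\ge F(A)$.

Given $i$, use this routing for the set $\mathrm{pa}(i)$. It involves only agents before $i$. Let $M_i$ copy the $F(\mathrm{pa}(i))$ delivered symbols and all of $R_i$. They fit because $c_i\ge r_i+F(\mathrm{pa}(i))$. They are distinct coordinates of $X$ outside $S_i$, which gives the condition on $G_i'$.

Each condition is thus witnessed by a minor that is a nonzero polynomial in the entries of the $M_j$. An empty minor is taken to be 1.

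Each such minor has degree at most one in any single entry $x$ of any $M_j$. Indeed, $x$ multiplies one input symbol of agent $j$ and adds the product to one output symbol. By acyclicity, neither that input symbol nor the downstream effect of that output symbol depends on $x$. So the matrix in question has the form $G^{(0)}+x\,uv^{\mathsf T}$, with $G^{(0)},u,v$ free of $x$. The minors of such a matrix are affine in $x$.

The product of the chosen minors is a nonzero polynomial of degree at most $2^N-1+N<q$ in each variable. It therefore takes a nonzero value at some point over $\mathbb F_q$. ∎

**Checking the Budgets.** Fix the matrices of Lemma A.3. The sampling and secret budgets hold by construction, and

$$
I(O_i;S_i)=H(O_i)-H(O_i\mid S_i)\le c_i-r_i-F(\mathrm{pa}(i))=e_i\le\epsilon_i.
$$

Given $S$, the vector $O_A$ is a function of $R_{\mathrm{an}(A)}$. Hence, for every $A$,

$$
I(O_A;S)=H(O_A)-H(O_A\mid S)\ge F(A)-r(\mathrm{an}(A)).
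$$

Appendix A.2 gives the reverse inequality. This proves (6) and (a) for budgets that are multiples of $N+1$.

**Real Budgets.** Return to units of bits, and fix any $\theta\ge0$. In each of the finitely many minima that define the $e_i$ and the $F(A)$, freeze a choice that is optimal at $\theta$. With these choices, the recursion (5) produces linear forms in the budgets with integer coefficients.

Let $\mathcal C$ be the set of nonnegative budget vectors at which each frozen choice is no larger than any competitor, all evaluated through these linear forms. This is a rational polyhedral cone containing $\theta$. Induction through (5) shows that the frozen forms equal the true values on $\mathcal C$. So every $\Gamma_{\theta'}(A)$ is linear in $\theta'\in\mathcal C$.

Write $\theta=\sum_{k=1}^ma_kg_k$ with $a_k\ge0$ and integer vectors $g_k\in\mathcal C$. Choose a positive multiple $T$ of $N+1$ with $T\ge\sum_ka_k$. Let $D=k$ with probability $a_k/T$, and $D=0$ otherwise. Given $D=k\ge1$, use the secrets and agents built above for the budgets $Tg_k$. Given $D=0$, make all variables constant.

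The quantities in (3) are averages over $D$, so the budgets $\theta$ are met. For every $A$,

$$
\mathcal L(A)=\sum_k\frac{a_k}{T}\,\Gamma_{Tg_k}(A)=\Gamma_\theta(A).
$$

This proves (6) and (a) in general.

**Arbitrary Memoryless Secrets.** The upper bound in (b) follows from homogeneity. For the lower bound, fix $\delta\in(0,1)$. Round each coordinate of $(1-\delta)n\theta$ down to a multiple of $N+1$, and call the result $\theta_n$.

We use the intrinsic randomness theorem (Vembu and Verdú, 1995). For a finite i.i.d. source of entropy $h$ and integers $0\le k_n\le(1-\delta)nh$, it gives maps from $n$ symbols to $\{0,1\}^{k_n}$ whose output is within total variation distance $o(1)$ of uniform. Let agent $i$ apply such a map $f_i$ to $S_i$, and run the linear system for $\theta_n$ with $f_i(S_i)$ as its secret. The sampling budgets still hold. By independence of the secrets, $I(O_i;S_i)=I(O_i;f_i(S_i))$.

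The joint law of the extracted secrets and the outputs is within distance $o(1)$ of its law in the uniform case, on an alphabet of size $2^{O(n)}$. Two laws at distance $t$ on an alphabet of size $Q$ have entropies that differ by at most $t\log Q+1$. So every MI among these variables changes by $o(n)$.

It follows that $I(O_i;S_i)\le(1-\delta)n\epsilon_i+o(n)\le n\epsilon_i$ for large $n$, and that

$$
\mathcal L(A)\ge\Gamma_{\theta_n}(A)-o(n)=(1-\delta)n\Gamma_\theta(A)-o(n).
$$

Letting $\delta\to0$ proves (b). ∎

### A.4 Proof of Corollary 4.3

**Path Expansion.** Define $\bar c_i=\epsilon_i+r_i+\bar c(\mathrm{pa}(i))$. Classifying paths by their last edge gives $\bar c_i=\sum_jp_j(\{i\})(\epsilon_j+r_j)$. So the right side of (7) is $\bar c(A)-r(\mathrm{an}(A))$.

Taking $W=\varnothing$ in (5) shows inductively that $c_i\le\bar c_i$ and $F(A)\le\bar c(A)$. If every $h_i\ge\bar c([N])$, then $e_i=\epsilon_i$ and every nonempty $W$ costs at least $\bar c([N])$. In that case $W=\varnothing$ is always optimal, and $F(A)=\bar c(A)$. Now (7) follows from (6).

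**An Explicit Extremal System.** For integer $\epsilon$ and $r$, let $S_i$ and $R_i$ be independent uniform strings of $\bar c_i$ and $r_i$ bits. Put

$$
O_i=S_i\oplus\bigl(O_{\mathrm{pa}(i)},\,R_i,\,0^{\epsilon_i}\bigr).
$$

Each $S_i$ is fresh, so the outputs are independent and uniform. The pad $(O_{\mathrm{pa}(i)},R_i)$ is therefore uniform and independent of $S_i$, which gives $I(O_i;S_i)=\epsilon_i$. The sampling entropy is $r_i$. Finally, $H(O_A)=\bar c(A)$ and $H(O_A\mid S)\le r(\mathrm{an}(A))$, so (7) is attained.

The last claim holds because (7) is bounded in $r$ exactly when $p_i(A)=1$ for all $i\in\mathrm{an}(A)$. ∎

### A.5 Proof of Theorem 4.4

**A Cut Without Overlap.** Let $C$ consist of the members of $\Sigma(A)$ that are not proper ancestors of another member. Put $W=\mathrm{an}(A)\setminus\mathrm{an}(C)$. Every sealed agent lies in $\mathrm{an}(C)$, so $W$ contains only unsealed agents.

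First, the sets $\mathrm{an}(v)$ for $v\in C$ are disjoint. Suppose $w\in\mathrm{an}(u)\cap\mathrm{an}(v)$ for distinct $u,v\in C$. A path from $w$ through $u$ to $A$ must contain $v$, because $v$ is sealed. Then one of $u,v$ is a proper ancestor of the other, contrary to the definition of $C$.

Second, $\partial_AW=C$. Any $x\in\partial_AW$ lies in $\mathrm{an}(v)$ for some $v\in C$. Suppose $x\ne v$. Then $x\notin A$, since otherwise the path of length zero at $x$ would avoid $v$. So $x$ is a parent of some $w\in W$. A path that starts with $x\to w$ and ends in $A$ must contain $v$. This gives $w\in\mathrm{an}(v)$, a contradiction. Hence $\partial_AW\subseteq C$. Conversely, by (10), each $v\in C$ is an ancestor of some member of $\partial_AW$. By disjointness, that member is $v$.

**Upper Bound.** For this cut every $m_w$ equals 1. Lemmas A.2 and A.1 give

$$
\mathcal L(A)\le h(W)+\sum_{v\in C}\bigl[e_v+\mathcal L(\mathrm{pa}(v))\bigr]. \tag{15}
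$$

If a proper ancestor $u$ of $v\in C$ is sealed for $A$, then it is sealed for $\mathrm{pa}(v)$. To see this, take a path from a proper ancestor of $u$ to $\mathrm{pa}(v)$, and extend it through $v$ to $A$. The extended path contains $u$. The added vertices all exceed $u$, so the original path contains $u$.

We now prove (8) by induction on $\max A$, the empty set being trivial. The induction hypothesis and $e_u\le h_u$ give

$$
\mathcal L(\mathrm{pa}(v))\le e\bigl(\mathrm{an}(\mathrm{pa}(v))\cap\Sigma(A)\bigr)+h\bigl(\mathrm{an}(\mathrm{pa}(v))\setminus\Sigma(A)\bigr).
$$

The set $W$ and the sets $\mathrm{an}(v)$ partition $\mathrm{an}(A)$. Substituting in (15) therefore gives (8).

**Attainment.** Every message has a separate field for each $i\in\mathrm{an}(A)$. The field is empty except as follows.

If $i$ is sealed, agent $i$ writes the erased secret $E_i$ of Appendix A.1. It is copied along a path to $A$.

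If $i$ is unsealed, choose a proper ancestor $j$ of $i$ and a path $P$ from $j$ to $A$ that avoids $i$. Identify the alphabet of $S_i$ with a cyclic group, and let agent $j$ draw a fresh uniform key $Z_i$ from it. The key is written by every agent on $P$, and by every agent before $i$ on some path from $j$ to $i$. In its own field, agent $i$ writes only $S_i+Z_i$. This value is copied along a path to $A$.

Fields with different indices are functions of independent groups of variables. So $I(O_i;S_i)$ depends only on field $i$. It equals $e_i$ for sealed agents and $0$ for all others. The adversary sees $E_i$ for each sealed $i$, and recovers $S_i$ for each unsealed $i\in\mathrm{an}(A)$. For independent secrets, $I(O_A;S)\ge\sum_iI(O_A;S_i)$, and this sum is at least the right side of (8). ∎
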